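# Estimating the best product fidelity, one copy at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let OPT be the largest fidelity between an unknown $n$-qubit state and a pure product state. We show that, for every fixed error $\varepsilon<1/2$, estimating OPT with adaptive single-copy measurements takes $\Theta(n/\log^3 n)$ copies. By comparison, finding a near-optimal product state takes $\Omega(n)$ copies, and joint measurements are known to estimate OPT from $O(1)$ copies.

The lower bound holds even for pure states promised to have $\mathrm{OPT}\ge 0.99$ or $\mathrm{OPT}\le 1/n$. The upper bound holds for all mixed states, and concerns the number of copies only, not the running time. We also show that, for fixed $t$ and $\varepsilon$, algorithms that measure $t$ copies at a time need $\Omega(n^{1-O(t^3\varepsilon)})$ copies.

## 1 Introduction

How well does a product state describe a given quantum system? The natural measure is
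$$\mathrm{OPT}(\rho)=\max_{|\pi\rangle=|\pi_1\rangle\otimes\cdots\otimes|\pi_n\rangle}\langle\pi|\rho|\pi\rangle ,$$
which for pure states determines the geometric measure of entanglement [WG03].

Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell and Tang [BBK+24] estimate OPT by finding a near-optimal product state from $n^{\mathrm{poly}(1/\varepsilon)}$ copies. They point out two features of their algorithm. It gives a tolerant product tester at fidelities where the two-copy test of Harrow and Montanaro [HM13] is uninformative. It also measures only one copy at a time.

Any approach that finds the product state needs $\Omega(n)$ copies. Indeed, from $N$ copies of a random product state, the usual symmetric-subspace bound caps the expected fidelity of any guess at $(\frac{N+1}{N+2})^n$. But OPT is a single number, and Bao, Helsen and Nguyen [BHN26] recently estimated it from a number of copies independent of $n$, using joint measurements. This leaves the following question.

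> *How far can the dependence on $n$ be reduced while still measuring one copy at a time?*

**Problem 1.1 (Estimating the best product fidelity).** Given copies of an $n$-qubit state $\rho$, output $\mathrm{OPT}(\rho)\pm\varepsilon$ with probability at least $2/3$.

A *$t$-copy algorithm* works in rounds. In each round it applies an arbitrary POVM, chosen using earlier outcomes, to at most $t$ fresh copies, and keeps only the outcome. *Single-copy* means $t=1$.

### 1.1 Results

We determine the answer up to constant factors, for every fixed error.

**Theorem 1.2 (Lower bound).** There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $\gamma\in(0,1/2)$. A single-copy algorithm that distinguishes, with probability $2/3$, pure $n$-qubit states with $\mathrm{OPT}\ge1-\gamma$ from pure states with $\mathrm{OPT}\le1/n$ must use at least $c\gamma^2n/\log^3n$ copies.

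For $\gamma=0.01$, the Harrow–Montanaro test solves this problem with $O(1)$ copies. Every single-copy tester, however, needs almost as many copies as it takes to learn a product state.

**A matching algorithm.** The three logarithms are not a loss in the proof.

**Theorem 1.3 (Upper bound).** For every fixed $\varepsilon>0$, a single-copy algorithm estimates OPT of an arbitrary $n$-qubit mixed state to error $\varepsilon$, with probability $1-o(1)$, from $O_\varepsilon(n/\log^3n)$ copies.

Hence the single-copy complexity of Problem 1.1 is $\Theta_\varepsilon(n/\log^3n)$ for every fixed $\varepsilon<1/2$. The algorithm evaluates the best product approximation from too few copies to find it. We make no claim about its running time, and we do not optimize the dependence on $\varepsilon$.

**Measuring a few copies at a time.** One might hope to repair the Harrow–Montanaro test with a better two-copy measurement. No fixed number of copies per measurement suffices.

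**Theorem 1.4 (Lower bound for $t$ copies).** There is an absolute constant $C$ such that, for fixed $t\ge1$ and $\varepsilon<1/2$, every $t$-copy algorithm for Problem 1.1 uses $\Omega_{t,\varepsilon}(n^{1-Ct^3\varepsilon})$ copies, even on pure states.

In particular, a copy complexity independent of $n$ requires $t=\Omega(\varepsilon^{-1/3})$.

### 1.2 Related work

**Product testing with joint measurements.** The two-copy test is analyzed in [HM13], and optimally in [BJW26]. Its $k$-copy version is shown to be fully tolerant in [BHN26]. Our upper bound uses that result (Theorem 4.3).

**Product testing with single copies.** For $n$ qudits of dimension $d$, Beckey et al. [BCS+25] prove a lower bound of $\Omega(\sqrt{d/n})$. Akresh and Beckey [AB26], building on Harrow [Har23], prove $\Omega(\sqrt d)$ for two parties against measurements with positive partial transpose. Transferred to $n$ qubits by a unary encoding, such bounds reach only $\sqrt n$. The best single-copy upper bound we know of for Problem 1.1 is $\widetilde O(n)$, by classical shadows [HKP20].

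The hybrid argument with partial transposes, and the identity behind Lemma 3.2, appear in [AB26]. There the transposed copy is almost entirely noise. Here each qubit receives very little noise, and we use its accumulation over $n$ qubits.

**Classical estimation.** Saving logarithmic factors over learning is familiar from entropy estimation [VV11]. The exponent $3$ has the same origin as the cube root in noisy population recovery [DOS17, PSW17]. We also borrow Špalek's dual polynomial [Špa08] and list decoding by resilience [SCV18]. Lemma 6.2 is a polynomial form of variable-time search [Amb10], built from the span program for AND [Rei09].

## 2 Technical overview

**Where the cube comes from.** With $N$ copies, one can learn each qubit of a product state to infidelity about $1/N$. A fresh copy, measured in the learned basis, then shows roughly $\mathrm{Poisson}(\lambda)$ flipped qubits, where $\lambda=n/N$. If the state itself carries a random number $W$ of flips, then $\mathrm{OPT}\approx\Pr[W=0]$. Recovering this probability from samples of $W+\mathrm{Poisson}(\lambda)$ takes $\exp(\Theta(\lambda^{1/3}))$ samples. Setting this equal to $N$ gives $\lambda\approx\log^3n$.

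**Why no measurement avoids the noise.** A single-copy algorithm remains a valid measurement when one copy is transposed. For a Haar-random qubit, the transposed copy is exactly the output of a depolarizing channel of rate about $1/N$, even jointly with all the other copies.

**Why the noise is the only obstacle.** Near a known product state, flipped qubits behave like photons and product states behave like coherent states. The difficulty is that the optimum may lie in a direction that we cannot learn.

We first filter the state until it has $O(\lambda^{0.6})$ photons around its unknown mean. We then simulate the $k$-copy product test. Simulating the exchange of a photon between two copies is expensive. It becomes cheap if the exchange passes through the one-photon marginal $\Gamma$, because many matrix elements of $\Gamma$ can be estimated in parallel. The optimum lies in an ellipsoid defined by $\Gamma$, so such exchanges suffice. Finally we remove the Poisson noise by deconvolution.

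### 2.1 Notation

We write $\psi=|\psi\rangle\langle\psi|$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\diamond$ are the trace, Frobenius and diamond norms. Logarithms are natural. "Whp" means with probability $1-o(1)$ as $n\to\infty$.

## 3 Lower bound for single-copy measurements

### 3.1 Partial transposes

**Fact 3.1.** Let $\Omega,\Omega'$ be joint states of all the copies. Let $\top$ transpose, in any basis, the copies measured in one round. The acceptance probabilities of the algorithm on $\Omega$ and $\Omega'$ differ by at most $\frac12\|\Omega^\top-\Omega'^\top\|_1$.

*Proof.* The accepting operator $E$ and its complement $I-E$ are sums of tensor products, over rounds, of positive operators. So $0\preceq E^\top\preceq I$, and $\operatorname{tr}E(\Omega-\Omega')=\operatorname{tr}E^\top(\Omega-\Omega')^\top$. ∎

**Lemma 3.2 (Hidden noise).** Let $\psi$ be a Haar-random qubit state and $m\ge1$. Then $\mathbb E[\psi^\top\otimes\psi^{\otimes m}]$ is obtained from a density matrix by completely depolarizing its first qubit with probability $2/(m+2)$.

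*Proof.* Let $\sigma=\mathbb E\,\psi^{\otimes m}$. Writing the symmetric projector as an average of permutations gives
$$\mathbb E\,\psi^{\otimes(m+1)}=\frac1{m+2}\Big(I+\sum_{j=1}^m\mathrm{SWAP}_{0j}\Big)(I\otimes\sigma).$$
The operator $\sum_j\mathrm{SWAP}_{0j}^\top$ is positive and commutes with $I\otimes\sigma$. Hence $\omega=\frac1m\sum_j\mathrm{SWAP}_{0j}^\top(I\otimes\sigma)$ is a density matrix, and $\operatorname{tr}_0\omega=\sigma$. The transposed state is $\frac2{m+2}\,\frac I2\otimes\sigma+\frac m{m+2}\,\omega$. ∎

For a function $q$ on an orthonormal basis, let $\mathcal P_q$ be the channel that erases the matrix entries between basis vectors with different values of $q$.

**Lemma 3.3.** Let $|v\rangle$ be a unit vector. Suppose that $h$ is a function of $q$ outside a set of basis vectors on which $|v\rangle$ has squared norm at most $\zeta$. Then $\frac12\|\mathcal P_q(v)-\mathcal P_q\mathcal P_h(v)\|_1\le2\sqrt\zeta$.

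*Proof.* Deleting that set and renormalizing moves $v$ by at most $\sqrt\zeta$ in trace distance. The two channels agree on the resulting state. ∎

### 3.2 The hard instances

**Lemma 3.4 (after [Špa08]).** For $\gamma\in(0,1/2)$ and an integer $s\ge1$, there are distributions $\nu_0,\nu_1$ on $\{0\}\cup\{8,\dots,L\}$, where $L=\Theta(s^2/\gamma)$, whose first $s$ moments agree, with $\nu_0(0)\ge1-\gamma$ and $\nu_1(0)=0$.

*Proof.* Let $K=1+\lceil4/\gamma\rceil$ and $X=\{0,1\}\cup\{Kj^2:1\le j\le s\}$. For $x\in X$, let $c_x\propto\prod_{y\in X\setminus\{x\}}(x-y)^{-1}$, scaled so that $c_0=1$. These divided-difference weights annihilate polynomials of degree at most $s$. Their signs alternate, so $c_1<0$. Moreover
$$|c_{Kj^2}|=\frac1{Kj^2-1}\cdot\frac{2\,(s!)^2}{(s-j)!\,(s+j)!}\le\frac2{(K-1)j^2},$$
and these sum to at most $\gamma$. Take the normalized positive and negative parts of $c$, and multiply their supports by $8$. ∎

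Let $\mathcal D_i$ completely depolarize qubit $i$, and let $\mathcal D_S$ be the average of $\mathcal D_i$ over $i\in S$. The linear map $2\mathcal D_i-\mathrm{id}$ replaces the $i$th factor of a pure product state by its orthogonal state. So $\mathcal R=2\mathcal D_{[n]}-\mathrm{id}$ flips a uniformly random qubit.

Let $\pi$ be a product of independent Haar-random qubits, take $s=\lceil2\log n\rceil$, and set
$$\rho_b(\pi)=\sum_w\nu_b(w)\,\mathcal R^w(\pi),\qquad b\in\{0,1\}.$$

**Claim 3.5.** If $2\le N\le10^{-3}ns/L^2$, then a single-copy algorithm with $N$ copies distinguishes the ensembles $\rho_0(\pi)$ and $\rho_1(\pi)$ with advantage at most $1/n$.

*Proof.* Change the copies from $\rho_0(\pi)$ to $\rho_1(\pi)$ one at a time, and consider one step. Condition on the positions flipped in the other $N-1$ copies. These positions form a set $B$ of density $f\le NL/n\le1/2$. Let $C=[n]\setminus B$.

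Put an unflipped $\pi$ in place of the changing copy, average over $\pi$, and transpose that copy. The result is a tensor product over the $n$ sites. At a site in $B$ it is a density matrix, being the partial transpose of a separable state. At a site in $C$, Lemma 3.2 applies with $p=2/(N+1)$.

Since $\mathcal D_i^2=\mathcal D_i$, the result is therefore $(\mathcal N_\lambda\otimes\mathrm{id})(\Omega)$ for a density matrix $\Omega$, where
$$\mathcal N_\lambda=e^{\lambda(\mathcal D_C-\mathrm{id})},\qquad \lambda=|C|\log\frac1{1-p}\ge\frac n{N+1}.$$
All these maps commute with each other and with transposition. By Fact 3.1, the step costs at most $\|\mathcal G\mathcal N_\lambda\|_\diamond$, where
$$\mathcal G=\sum_w(\nu_0-\nu_1)(w)\,\mathcal R^w=\sum_{j>s}g_j(\mathcal R-\mathrm{id})^j,\qquad|g_j|\le\binom Lj .$$
The terms with $j\le s$ vanish because the moments agree.

For $Z\sim\mathrm{Poisson}(u)$ we have $(\mathcal D_C-\mathrm{id})\mathcal N_u=\mathbb E[(Z/u-1)\mathcal D_C^Z]$, which has diamond norm at most $u^{-1/2}$. Also
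$$\mathcal R-\mathrm{id}=2f(\mathcal D_B-\mathrm{id})+2(1-f)(\mathcal D_C-\mathrm{id}).$$
Hence $\|(\mathcal R-\mathrm{id})\mathcal N_{\lambda/j}\|_\diamond\le4f+2\sqrt{j/\lambda}$. By submultiplicativity,
$$\|\mathcal G\mathcal N_\lambda\|_\diamond\le\sum_{j>s}\Big(\frac{eL}j\Big)^j\Big(4f+2\sqrt{j/\lambda}\Big)^j\le\sum_{j>s}\Big(\frac{4eLf}s+\frac{2eL}{\sqrt{s\lambda}}\Big)^j.$$
The bound on $N$ gives $Lf/s\le10^{-3}$ and $L^2/(s\lambda)\le2\cdot10^{-3}$. So the base is below $1/e$, and the sum is at most $e^{-s}\le n^{-2}$. There are $N\le n$ steps. ∎

### 3.3 Pure states

*Proof of Theorem 1.2.* Since $ns/L^2=\Omega(\gamma^2n/\log^3n)$, it suffices to rule out the values of $N$ in Claim 3.5.

Fix $\pi$ and $b$. Write $\rho_b(\pi)=\sum_{x\in\{0,1\}^n}p_x\pi^x$, where $\pi^x$ has the qubits in $x$ flipped. After 8 random flips, each $x$ has probability $O(n^{-4})$, and further flips cannot increase the maximum. So $p_x\le\kappa=O(n^{-4})$ for all $x\ne0$, and also for $x=0$ when $b=1$. With independent uniform phases $\theta_x$, define
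$$|\psi_\theta\rangle=\sum_x\sqrt{p_x}\,e^{i\theta_x}|\pi^x\rangle .$$

If $b=0$, then $\mathrm{OPT}(\psi_\theta)\ge p_0\ge1-\gamma$. If $b=1$, Hoeffding's inequality gives $\Pr[|\langle\phi|\psi_\theta\rangle|\ge1/n]\le e^{-\Omega(n^2)}$ for each fixed unit vector $|\phi\rangle$. Product states have a $1/n$-net of size $e^{O(n\log n)}$, so whp $\mathrm{OPT}(\psi_\theta)\le4/n^2\le1/n$.

It remains to show that $\psi_\theta$ is indistinguishable from $\rho_b(\pi)$. Change one copy at a time. A step compares $\mathbb E\,\psi_\theta^{\otimes(m+1)}$ with $\rho_b(\pi)\otimes\mathbb E\,\psi_\theta^{\otimes m}$, where $m<N$.

Transpose the first copy in the basis $|\pi^x\rangle$. Give the basis vector $(x,x_1,\dots,x_m)$ the charge $q=\sum_j\mathbf 1_{x_j}-\mathbf 1_x$, an integer-valued function on $\{0,1\}^n$, and let $h=x$. The two transposed states are $\mathcal P_q(v)$ and $\mathcal P_q\mathcal P_h(v)$, where $|v\rangle=|\psi_{\theta=0}\rangle^{\otimes(m+1)}$.

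Exclude the basis vectors for which $x\ne0$ and $x\in\{x_1,\dots,x_m\}$. They have mass at most $N\kappa$. On the others, $q$ determines $x$: it is the nonzero string at which $q$ is negative, or $0$ if there is none. By Lemma 3.3 and Fact 3.1, the $N$ steps cost at most $2N\sqrt{N\kappa}=o(1)$.

Together with Claim 3.5, this shows that the algorithm has advantage $o(1)$ between the two pure ensembles. ∎

## 4 Product states and coherent states

We use the bosonic Fock space on $n$ modes, with annihilation operators $a_i$ and $a(v)=\sum_i\bar v_ia_i$. Coherent states satisfy $a_i|\alpha\rangle=\alpha_i|\alpha\rangle$. We regard an $n$-qubit state as a bosonic state with at most one photon per mode. For a positive operator $\omega$ of trace at most one, let
$$\mathrm{COH}(\omega)=\max_{\alpha\in\mathbb C^n}\langle\alpha|\omega|\alpha\rangle .$$
This is invariant under displacements.

A state $\omega$ has *mean* $\mu_i=\operatorname{tr}(\omega a_i)$ and *one-photon matrix* $\Gamma_{ij}=\operatorname{tr}(\omega a_j^\dagger a_i)$. Its *spread* is $\operatorname{tr}\Sigma$, where $\Sigma=\Gamma-\mu\mu^\dagger$. The spread is the minimum over $\beta$ of the expectation of
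$$M_\beta=\sum_i(a_i-\beta_i)^\dagger(a_i-\beta_i),$$
the number of photons around $\beta$.

Heterodyne measurement returns $y\in\mathbb C^n$ with density proportional to $\langle y|\omega|y\rangle$. It satisfies $\mathbb Ey=\mu$ and $\mathbb Eyy^\dagger=I+\Gamma$. The law of $\|y\|^2$ is $\mathrm{Gamma}(n+m)$, mixed over the photon number $m$. So $\mathbb E\big|\|y\|^2-n\big|=O(\sqrt n)$ whenever $\operatorname{tr}\Gamma\le\sqrt n$.

If $\omega$ has at most $m$ photons, then
$$\operatorname{tr}(\omega\,2^{M_\beta})\le\exp\big((\sqrt m+\|\beta\|)^2\big).\tag{1}$$
To see this, note that each $a_i-\beta_i$ preserves the space with at most $m$ photons, and the map $|\psi\rangle\mapsto((a_i-\beta_i)|\psi\rangle)_i$ has norm at most $\sqrt m+\|\beta\|$ there. This bounds the $j$th factorial moment of $M_\beta$ by $(\sqrt m+\|\beta\|)^{2j}$.

**Lemma 4.1 (The optimum lies in an ellipsoid).** If $\alpha$ attains $Q=\mathrm{COH}(\omega)$, then $Q\,\alpha\alpha^\dagger\preceq\Gamma$.

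*Proof.* Differentiating in $\bar\alpha_i$ gives $\langle\alpha|a_i\omega|\alpha\rangle=\alpha_iQ$. By Cauchy–Schwarz, for every $v$,
$$|v^\dagger\alpha|\,Q=|\langle\alpha|a(v)\omega|\alpha\rangle|\le\sqrt{v^\dagger\Gamma v}\,\sqrt Q.\qquad∎$$

**Lemma 4.2.** Let $\rho$ be a positive $n$-qubit operator of trace at most one. Then $\mathrm{COH}(\rho)\le\mathrm{OPT}(\rho)$. If $\rho$ is supported on Hamming weight at most $\Lambda$, where $\Lambda\ge1$, and every one-qubit marginal has $\langle1|\rho_i|1\rangle\le\theta$, then $\mathrm{OPT}(\rho)\le\mathrm{COH}(\rho)+3\sqrt{\theta\Lambda}$.

*Proof.* Let $|\pi_z\rangle\propto\bigotimes_i(|0\rangle+z_i|1\rangle)$, as in [BBK+24]. Then
$$\langle z|\rho|z\rangle=\langle\pi_z|\rho|\pi_z\rangle\prod_ie^{-|z_i|^2}(1+|z_i|^2),$$
and the product lies between $1-\frac12\sum_i|z_i|^4$ and $1$. This gives the first claim.

For the second, let $\pi$ attain $F=\mathrm{OPT}(\rho)$. We may assume $F>3\sqrt{\theta\Lambda}$. Put $q_i=|\langle1|\pi_i\rangle|^2$ and $m=\sum_iq_i$.

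By optimality, $|\pi_i\rangle$ is an eigenvector with eigenvalue $F$ of $\langle\pi_{-i}|\rho|\pi_{-i}\rangle\preceq\rho_i$. Hence $q_i\le\theta/F\le1/9$, and $\pi=\pi_z$ with $|z_i|^2\le2q_i$. If $m>2\Lambda$, Chebyshev's inequality for the Hamming weight gives $F\le4/m$. In either case $m\le4\Lambda/F$. So the loss is at most
$$\tfrac F2\sum_i|z_i|^4\le2\theta m\le8\theta\Lambda/F\le3\sqrt{\theta\Lambda}.\qquad∎$$

For a qubit state, let $Z_k(\rho)$ be the probability that, in $\rho^{\otimes k}$, the $k$ copies of every qubit are found in their symmetric subspace.

**Theorem 4.3 ([BHN26, Eq. (8) and Section 3]).** There are numbers $\zeta_k\to0$ such that $Z_k(\rho)^{1/k}\le\mathrm{OPT}(\rho)+\zeta_k$ for every $n$ and every $n$-qubit state $\rho$.

On $k$ copies of a bosonic state, call the modes $c_i=k^{-1/2}\sum_{j=1}^ka_i^{(j)}$ *collective*. Let $Z'_k(\omega)$ be the probability that every photon of $\omega^{\otimes k}$ is in a collective mode.

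**Corollary 4.4.** Every bosonic state satisfies $Z'_k(\omega)^{1/k}\le\mathrm{COH}(\omega)+\zeta_k$.

*Proof.* By continuity, assume that $\omega$ has at most $\Lambda$ photons. Split every mode evenly into $q$ modes by a beam splitter, which changes neither side. As $q\to\infty$, the state comes within $o(1)$ in trace norm of a qubit state $\rho$ of weight at most $\Lambda$ with $\langle1|\rho_i|1\rangle=O(\Lambda/q)$ for all $i$.

A vector with only collective photons is invariant under permuting the $k$ copies of any one mode, so $Z'_k(\rho)\le Z_k(\rho)$. Apply Theorem 4.3 and Lemma 4.2, and let $q\to\infty$. ∎

## 5 Localizing the state

In Sections 5 and 6, $\varepsilon$ is a small constant and
$$N=\lceil C_0n/\log^3n\rceil,\qquad\lambda=n/N,\qquad\Lambda=\log^5n .$$
The constant $C_0\ge1$ is chosen last. Implicit constants may depend on $\varepsilon$, but not on $C_0$.

A *branch* of a state is its image under a known completely positive, trace-nonincreasing map. Measuring a branch is a single-copy measurement of the original state. If a branch has trace $\Omega(1)$, each copy of its normalization costs $O(1)$ original copies on average.

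### 5.1 Lists and filters

**Lemma 5.1 (after [SCV18]).** Let $p_1,\dots,p_N$ be vectors, with means $\bar p_S$ over subsets $S$. Call $S$ *large* if $|S|\ge\eta^2N/10$. Given estimates of $\|\bar p_S-\bar p_{S'}\|$ for all large $S,S'$, one can select at most $2/\eta$ sets of size at least $\eta N$ with the following guarantee.

Suppose the estimates have error at most $\Delta$. Suppose also that $|S^*|\ge\eta N$, and that all large subsets of $S^*$ have mean within $\Delta$ of a point $p$. Then some selected set has mean within $5\Delta$ of $p$.

*Proof.* Call a set of size at least $\eta N$ *tight* if the estimated distance from its mean to the mean of each of its large subsets is at most $3\Delta$. Select a maximal family of tight sets in which no two members have a large intersection. By inclusion–exclusion, $\lceil2/\eta\rceil$ such sets would cover more than $N$ points, which bounds the size of the family.

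The set $S^*$ is tight, so it has a large intersection with some selected $S$. Comparing with the mean of that intersection gives $\|\bar p_S-p\|\le4\Delta+\Delta$. ∎

We obtain $S^*$ as follows. Suppose a state has fidelity at least $\varepsilon$ with a pure state. Under any measurement, their outcome laws $P$ and $P^*$ are at total variation distance at most $\sqrt{1-\varepsilon}\le1-\varepsilon/2$. Mark a sample from $P$ as an *inlier* with probability $\min(1,dP^*/dP)$. The unnormalized law of the inliers is then dominated by $P^*$, and whp at least $\eta N$ of $N$ samples are inliers, where $\eta=\varepsilon/4$.

Let $h_{r,T}$ be the function that equals $1$ up to $r$, equals $0$ from $r+T$ on, and is linear in between.

**Lemma 5.2.** Let $W\succeq0$ be an observable and $F=h_{r,T}(W)$. Suppose $W$ has mean $m$ and variance at most $m$ in the state $|\phi\rangle$. Then, for every state $\rho$,
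$$\Big|\sqrt{\langle\phi|F\rho F|\phi\rangle}-h_{r,T}(m)\sqrt{\langle\phi|\rho|\phi\rangle}\Big|\le\frac{\sqrt{2(r+T)}}T.$$

*Proof.* It suffices to bound $\|(F-h_{r,T}(m))|\phi\rangle\|$. If $m\le2(r+T)$, this is at most $\sqrt m/T$ by the Lipschitz property. Otherwise its square is at most $\Pr[W\le m/2]\le4/m\le2(r+T)/T^2$. ∎

The lemma applies to the Hamming weight in a product state, and to $M_\beta$ in a coherent state.

### 5.2 Reducing to few photons

**Claim 5.3.** From $O(N)$ copies of an $n$-qubit state $\rho$, we can whp find $O(1)$ branches, each with at most $\Lambda$ photons and with $\mathrm{COH}\le\mathrm{OPT}(\rho)+o(1)$. If $\mathrm{OPT}(\rho)\ge\varepsilon$, then whp one of them has $\mathrm{COH}\ge\mathrm{OPT}(\rho)-7\varepsilon$.

*Proof.* Let $\pi$ be an optimal product state, with concatenated Bloch vectors $b\in\mathbb R^{3n}$.

*A coarse center.* On $N$ copies, measure every qubit along a random Pauli axis and record three times the signed axis. This gives vectors $Y\in\mathbb R^{3n}$ with $\|Y-b\|^2\le16n$. Under $\pi$ they have mean $b$ and covariance at most $3I$.

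By the matrix Chernoff bound [Tro12], the sum of $(Y-b)(Y-b)^\top$ over the inliers has norm $O(n\log n)$ whp. So every large set of inliers has mean within $O(\log^2n)$ of $b$. Apply Lemma 5.1, and round each selected mean to the nearest Bloch vector of a pure product state.

For each candidate, rotate it to $|0^n\rangle$ by single-qubit unitaries. Let $\rho'=F\rho F$, where $F=h_{\Lambda/2,\Lambda/2}(\text{Hamming weight})$. By Lemma 5.2, $\mathrm{OPT}(\rho')\le\mathrm{OPT}(\rho)+o(1)$. For the successful candidate, $\pi$ has mean weight $O(\log^4n)$, so also $\mathrm{OPT}(\rho')\ge\mathrm{OPT}(\rho)-o(1)$.

*Removing heavy qubits.* Estimate every $\langle1|\rho'_i|1\rangle$ to error $\Lambda^{-2}$, using $\mathrm{polylog}(n)$ copies. Let $H$ contain the qubits whose estimate is at least $2\Lambda^{-2}$. Then $|H|\le\Lambda^3$. On these qubits, consider the seminorm $\|v\|_H=\langle v|\rho'_H|v\rangle^{1/2}$.

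Take an $\varepsilon$-net of the unit product vectors on $H$, of size $\exp(\mathrm{polylog}\,n)$. Classical shadows [HKP20] estimate $K$ observables of bounded Frobenius norm to constant error, whp, from $O(\log(Kn))$ single-copy measurements. So $\mathrm{polylog}(n)$ copies give all squared distances $\|v-v'\|_H^2$ in the net to error $\varepsilon^2$.

Choose a maximal subset $V$ of the net whose estimated squared distances are all at least $2\varepsilon^2$. In the seminorm, $V$ is $\varepsilon$-separated, and every unit product vector is within $3\varepsilon$ of $V$. Project $V$ onto the eigenvectors of $\rho'_H$ with eigenvalue at least $\varepsilon^2/16$. The projections are $\varepsilon/2$-separated in a unit ball of dimension at most $16/\varepsilon^2$, so $|V|=O(1)$.

Output the branches $\langle v|\rho'|v\rangle\otimes|0\rangle\langle0|^{\otimes H}$ for $v\in V$. None has OPT above $\mathrm{OPT}(\rho')$. Replacing the $H$-part of an optimizer of $\rho'$ by the nearest $v$ changes the square root of its fidelity by at most $3\varepsilon$. So some branch loses at most $6\varepsilon$. Finally, Lemma 4.2 with $\theta=3\Lambda^{-2}$ shows that COH and OPT differ by $o(1)$ on every branch. ∎

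### 5.3 Reducing the spread

The mean of $N$ heterodyne samples has squared error about $\lambda$. The next lemma shows that the size of this error is predictable to within $O(\sqrt\lambda)$, even when the samples are selected adversarially.

**Lemma 5.4.** Let $z_1,\dots,z_N\in\mathbb C^n$ be i.i.d., with $N\le n$, $\mathbb Ezz^\dagger\preceq2I$ and $\mathbb E\big|\|z\|^2-n\big|=O(\sqrt n)$. Then
$$\mathbb E\max_{c\in[-1,1]^N}\Big|\big\|\textstyle\sum_jc_jz_j\big\|^2-n\|c\|^2\Big|=O(N^{3/2}\sqrt n).$$

*Proof.* The diagonal terms contribute $O(N\sqrt n)$. Using the real inner product, let $\Xi=\max_c|\sum_{j\ne l}c_jc_l\langle z_j,z_l\rangle|$. Averaging over random bipartitions shows that, for some $J\subseteq[N]$,
$$\mathbb E\,\Xi\le4\,\mathbb E\max_{u\in U}\sum_{j\in J}|\langle z_j,u\rangle|,\qquad U=\Big\{\sum_{l\notin J}c_lz_l:|c_l|\le1\Big\}.$$
Condition on $U$, and apply symmetrization and contraction [LT91] with random signs $\epsilon_j$. The expectation on the right is at most
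$$\sqrt2N\,\mathbb E\max_{u\in U}\|u\|+2\sum_{l\notin J}\mathbb E\Big|\Big\langle\sum_{j\in J}\epsilon_jz_j,z_l\Big\rangle\Big|\le\sqrt2N\sqrt{2Nn+\mathbb E\,\Xi}+4N\sqrt{Nn}.$$
Solving gives $\mathbb E\,\Xi=O(N^{3/2}\sqrt n+N^2)$. ∎

**Claim 5.5.** Let $\sigma$ be a state with at most $\Lambda$ photons. From $N$ copies we can find $O(1)$ branches, each with $O(\lambda)$ photons and with $\mathrm{COH}\le\mathrm{COH}(\sigma)+o(1)$. If $\mathrm{COH}(\sigma)\ge\varepsilon$, then whp one of them has $\mathrm{COH}\ge\mathrm{COH}(\sigma)-o(1)$ and, once normalized, spread $O(\lambda^{0.6})$.

*Proof.* Let $\alpha$ be optimal. Let $P$ project onto the span of $\alpha$ and the eigenvectors of $\Gamma$ with eigenvalue above $1$. Its rank is at most $\Lambda+1$. The algorithm does not know $P$.

Take heterodyne samples $y_1,\dots,y_N$. Lemma 5.4 applies to $z_j=(I-P)y_j$. So whp, simultaneously for all real $c$ with $\|c\|_\infty=O(1/N)$,
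$$\Big\|\sum_jc_jz_j\Big\|^2=n\|c\|^2\pm\lambda^{0.55}.$$
By Pythagoras, we can therefore compute $\|\sum_jc_jPy_j\|^2$ to error $\lambda^{0.55}$.

Under $|\alpha\rangle$, the vector $Py-\alpha$ is a standard complex Gaussian in $\mathrm{polylog}(n)$ dimensions. By Chebyshev's inequality, the sum of $(Py_j-\alpha)(Py_j-\alpha)^\dagger$ over the inliers has norm $O(N)$ whp. Hence every large set of inliers has projected mean within $O(1)$ of $\alpha$.

Apply Lemma 5.1 to the points $Py_j$, with $\Delta^2=\lambda^{0.55}$. For each selected $S$, put
$$r=n/|S|=O(\lambda),\qquad T=\lambda^{0.6},\qquad h=h_{r+T,T},\qquad F=h(M_{\bar y_S}).$$
Output $F\sigma F$, displaced by $-\bar y_S$. It has at most $r+2T$ photons, and Lemma 5.2 gives the upper bound on COH.

For the successful $S$, write $\bar y_S=\beta+\xi$ with $\beta=P\bar y_S$. Then $\|\beta-\alpha\|^2=O(\lambda^{0.55})$ and $\|\xi\|^2=r\pm\lambda^{0.55}$. So $\|\bar y_S-\alpha\|^2\le r+T$, and Lemma 5.2 gives the lower bound on COH. In particular $\operatorname{tr}F\sigma F=\Omega(1)$.

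Since $\xi\perp\beta$, we have $M_\beta=M_{\bar y_S}-\|\xi\|^2+a(\xi)+a(\xi)^\dagger$. Therefore
$$\operatorname{tr}(M_\beta F\sigma F)\le3T+2\|a(\xi)\sigma^{1/2}\|_F+2\big\|[a(\xi),F]\big\|.$$
The middle norm is $\sqrt{\xi^\dagger\Gamma\xi}\le\|\xi\|=O(\sqrt\lambda)$. The commutator equals
$$\big(a(\xi)-\xi^\dagger\bar y_S\big)\big(h(M_{\bar y_S})-h(M_{\bar y_S}-1)\big),$$
so its norm is at most $\|\xi\|\sqrt{r+2T+1}/T=O(\lambda^{0.4})$. The spread is thus $O(T)$. ∎

## 6 Estimating the fidelity

### 6.1 Moments from single copies

On $k$ copies, let $S(B)=\sum_{i,j}B_{ij}c_i^\dagger c_j$, and let $\Pi_m$ project onto total photon number $m$. For $r\ge0$ and $l_1,\dots,l_r\ge1$, define the *moment*
$$\mathfrak m_\omega(m;l_1,\dots,l_r)=\operatorname{tr}\big[\omega^{\otimes k}\,\Pi_m\,S(\Gamma^{l_1})\cdots S(\Gamma^{l_r})\big],$$
where $\Gamma$ is the one-photon matrix of $\omega$. Its *degree* is $\sum_jl_j$.

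**Lemma 6.1.** For every $k$ there is $c_k>0$ with the following property. Let $\omega$ be a state on $n$ modes with at most $\log^6n$ photons. From $O(n/\log^3n)$ copies, a single-copy algorithm whp estimates, to error $n^{-0.1}$, all moments with $m\le\log^6n$ and degree at most $\ell=c_k\log n/\log\log n$.

*Proof.* Call a quantity *moderate* if it is at most $(\log n)^{O_k(\ell)}$. We choose $c_k$ so that every moderate quantity below is at most $n^{0.01}$.

*Expanding a moment.* By the commutation relations, $S(B_1)\cdots S(B_r)$ is the sum, over set partitions of $[r]$, of the normally ordered product of the operators $S(\prod_{j\in\text{block}}B_j)$. Expand each $c_i$. Then move the number projector between the creation and annihilation operators, and split it over the $k$ copies.

This gives a moderate number of terms. Each term is a contraction of $k$ tensors of the form
$$\operatorname{tr}\big[\omega\,a_{i_1}^\dagger\cdots a_{i_p}^\dagger\,\Pi_w\,a_{j_1}\cdots a_{j_q}\big],\qquad p,q\le r.\tag{2}$$
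In the contraction, every index $i$ is joined to an index $j$ by a *positive* power of $\Gamma$, and these powers add up to at most $\ell$.

Identify the $m$-photon space with $\mathrm{Sym}^m(\mathbb C^n)$, and use registers with basis $\varnothing,1,\dots,n$. Define a branch $\sigma_w$ on $r$ registers as follows. Project onto photon numbers between $w$ and $w+r$. Coherently write the photons into $w+r$ registers, padding on the left with $\varnothing$. Discard the last $w$ registers. Then (2) equals
$$\frac{\sqrt{(w+p)!\,(w+q)!}}{w!}\,\langle\varnothing^{r-q}j_1\cdots j_q|\sigma_w|\varnothing^{r-p}i_1\cdots i_p\rangle,$$
and the prefactor is moderate.

The operator $\tau=\Gamma/\log^6n$ is also a branch: measure the photon number $m'$, and keep one photon with probability $m'/\log^6n$.

*First round.* Measure each register of $\sigma_w$ with the POVM $\{xx^\dagger\}$, weighted by the standard complex Gaussian measure. A standard Gaussian $g$ satisfies $\mathbb E[(g^\dagger Xg)(gg^\dagger-I)]=X$ for every matrix $X$. So, with a fresh Gaussian $g$ for each register, $\bigotimes(xx^\dagger-gg^\dagger)$ is an unbiased estimator of $\sigma_w$. It is read as zero if the branch fails. Similarly,
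$$\tau^l=\mathbb E[\tau g_1g_1^\dagger\tau\cdots g_{l-1}g_{l-1}^\dagger\tau].$$

After expanding, all the moments become combinations, with moderate coefficients, of a moderate number of expectations $\mathbb EY$, where
$$Y=Y_0\prod_{j\le\ell'}u_j^\dagger\tau v_j,\qquad\ell'\le\ell.$$
Here each $u_j,v_j$ is one of the known vectors $x$ or $g$. The factor $Y_0$ is also known. It is a success indicator times at most $2k\ell$ of the $\varnothing$-coordinates of these vectors or their conjugates.

Each measured vector has density $x^\dagger\sigma x$ relative to the Gaussian, for a one-register marginal $\sigma$. So all the vectors have subgaussian norm $O(1)$, and $\mathbb E|Y|^2$ is moderate by Hölder's inequality.

Draw the vectors for $\lceil\sqrt n\rceil$ independent samples of each $Y$. This uses $O(n^{0.51})$ copies. Whp the following hold.

- Every vector $x$ that was drawn has $x^\dagger\tau x=O(\log n)$ and $|x_\varnothing|^2=O(\log n)$.
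- For each $j$, the sum of $u_ju_j^\dagger+v_jv_j^\dagger$ over all samples has norm $O(n)$. This is the standard bound for at most $n$ independent subgaussian vectors [Ver12, Remark 5.40].

*Second round.* For each $j$, form one POVM that contains the elements $zz^\dagger/(C'n)$ for $z=u_j+i^sv_j$, over $s\in\{0,1,2,3\}$ and over *all* samples. By the second property, these elements sum to at most $I$ for a suitable constant $C'$. Apply this POVM to $\mathrm{Poisson}(n/\log^4n)$ copies of $\tau$.

The counts of the outcomes are independent Poisson variables. By the polarization identity $u_j^\dagger\tau v_j=\frac14\sum_si^{-s}z^\dagger\tau z$, they give an unbiased estimate of each $u_j^\dagger\tau v_j$ with second moment $O(\log^5n)$. Given the first round, these estimates are independent across $j$ and across samples. Their products therefore estimate the samples of $Y$ independently, without bias, and with moderate variance.

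By Chebyshev's inequality in each round, each $\mathbb EY$ is estimated to error $n^{-0.2}$, except with probability $O(n^{-0.09})$. A union bound finishes the proof. The second round uses $O(\ell n/\log^4n)=O(n/\log^3n)$ copies. ∎

### 6.2 A polynomial that detects zeros

**Lemma 6.2.** Let $L\ge1$ be an integer, $\delta\in(0,1)$, $R\ge1$ and $D=\lceil\sqrt{2R/\delta}\rceil$. There is a polynomial $p(m_1,\dots,m_D)$ of degree at most $D$, whose coefficients have absolute sum $2^{O(D)}$, with the following property. For $x\in[0,1]^L$ and $m_l=\frac1L\sum_ix_i^l$:

1. $0\le p\le1$;
2. $p\le\delta$ if some $x_i=0$;
3. $p\ge1/2$ if $\sum_i1/x_i\le R$.

*Proof.* Let $q(y)=(1-T_D(1-2y))/(2D^2y)$, where $T_D$ is the Chebyshev polynomial. This is the Fejér kernel. It has $q(0)=1$ and $0\le q(y)\le\min(1,1/(D^2y))$ on $[0,1]$, and its coefficients have absolute sum $2^{O(D)}$.

In $\mathbb R^{L+1}$, with coordinates $0,\dots,L$, let $w$ be the unit vector along $(\sqrt\delta,-1,\dots,-1)$. Set
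$$P=I-ww^\top,\quad X=\operatorname{diag}(0,x),\quad H=PXP,\quad s=Pe_0,\quad p=1-s^\top q(H)s.$$
For $j\ge1$ we have $s^\top H^js=w_0^2\,w^\top X(PX)^{j-1}w$, and $w^\top X^lw=\frac L{L+\delta}m_l$. Expanding each $P$ shows that $p$ has the stated form. Item 1 holds because $0\preceq H\preceq I$.

If $x_i=0$, then $e_0+\sqrt\delta\,e_i$ lies in $\ker H$ and has inner product $1$ with $s$. So $s^\top q(H)s\ge1/(1+\delta)$, which gives item 2.

If $\sum_i1/x_i\le R$, then every $y\perp w$ satisfies $\delta y_0^2=(\sum_{i\ge1}y_i)^2\le R\,y^\top Xy$. Hence $ss^\top\preceq(R/\delta)H$. So $s$ lies in the range of $H$ and $s^\top H^+s\le R/\delta$, where $H^+$ is the pseudoinverse. It follows that $s^\top q(H)s\le R/(\delta D^2)\le1/2$. ∎

### 6.3 Removing the Poisson noise

**Claim 6.3.** Let $\omega$ be a state with $O(\lambda)$ photons, and let $C_0$ be large enough. From $O(N)$ copies, a single-copy algorithm whp either rejects or outputs $\mathrm{COH}(\omega)\pm3\varepsilon$. If the spread is $O(\lambda^{0.6})$, then whp it does not reject.

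*Proof.* Choose $k$ with $\zeta_k\le\varepsilon$ and $32^{-1/k}\ge1-\varepsilon$. Set
$$\delta=\varepsilon^k/100,\qquad L=\lceil\lambda^{2/3}\rceil,\qquad R=L(1+8k\varepsilon^{-k-1}).$$
Take $p$ and $D=\Theta(\lambda^{1/3})$ from Lemma 6.2. Since $\lambda^{1/3}\le C_0^{-1/3}\log n$, every factor $e^{O(\lambda^{1/3})}$ below is at most $n^{0.01}$ once $C_0$ is large.

*Step 1: isolating the noise.* Let $\mu$ and $\Sigma$ be those of $\omega$. Let $\hat\mu=\mu+\xi$ be the mean of $N$ heterodyne samples. Then $\mathbb E\xi\xi^\dagger=(I+\Sigma)/N$. Treating the diagonal and off-diagonal terms of $\|\xi\|^2$ separately gives $\mathbb E\big|\|\xi\|^2-\lambda\big|=O(\sqrt n/N)$. So whp
$$\big|\|\xi\|^2-\lambda\big|\le n^{-0.4},\qquad\xi^\dagger\Sigma\xi\le n^{-0.9}.\tag{3}$$

Use $\sqrt n$ copies to estimate $\operatorname{tr}(\omega M_{\hat\mu})=\operatorname{tr}\Sigma+\|\xi\|^2$ to error $1$. Reject if the estimate exceeds $\lambda+\lambda^{0.62}$. From now on we may assume $\operatorname{tr}\Sigma\le2\lambda^{0.62}$.

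We compare three states.

- $\hat\omega$ is $\omega$ displaced by $-\hat\mu$ and conditioned on having at most $\lambda^2$ photons. We can prepare this state.
- $\omega'$ is $\omega$ displaced by $-\mu$, with the mode along $\xi$ traced out. It has mean zero, and its one-photon matrix $\Sigma'$ is the compression of $\Sigma$ to $\xi^\perp$.
- $\tilde\omega$ is $\omega'$ tensored with the coherent state of amplitude $-\sqrt\lambda$ in the mode along $\xi$. Its one-photon matrix is $\tilde\Gamma=\Sigma'\oplus\lambda$.

By (3), the traced-out mode was empty except with probability $n^{-0.9}$. By (1), the conditioning in $\hat\omega$ has an effect of order $e^{-\Omega(\lambda^2)}$. Before conditioning, the one-photon matrix is $\Sigma+\xi\xi^\dagger$. Using gentle measurement and $\|\Sigma\xi\|^2\le\|\Sigma\|\,\xi^\dagger\Sigma\xi$, we obtain
$$\|\hat\omega-\tilde\omega\|_1=O(n^{-0.4}),\qquad\|\Gamma(\hat\omega)-\tilde\Gamma\|=O(n^{-0.4}).\tag{4}$$
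In particular, $Q=\mathrm{COH}(\omega')$ is within $o(1)$ of $\mathrm{COH}(\omega)$.

*Step 2: a statistic that determines $Q$.* Let $A=\tilde\Gamma(I-\tilde\Gamma/\lambda)/L$. It vanishes along $\xi$. On $\xi^\perp$ it satisfies $\Sigma'/(2L)\preceq A\preceq\vartheta I$, where $\vartheta=\lambda^{-0.04}$.

For the analysis, imagine counting the photons of $\omega'^{\otimes k}$ in the non-collective modes and in the collective eigenmodes of $A$. Label each collective photon by its eigenvalue, and every other photon by $0$. This gives a random number $M$ of labels $x_1,\dots,x_M\in[0,\vartheta]$. The power sum $S_l=\sum_ix_i^l$ is the value of the observable $S(A^l)$.

Let $\chi$ be the convolution of the indicator of $[-3L/4,3L/4]$ with the probability density proportional to $(\sin(Kx/L)/x)^{4D}$, where $K$ is a large constant. For $u\ge1$, this density has mass at most $u^{-2D}$ outside $[-uL/K,uL/K]$. Hence:

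- $0\le\chi\le1$, and $\chi\ge1/2$ on $[0,L/2]$;
- $\chi(x)\le(K|x|/4L)^{-2D}$ for $|x|\ge L$;
- the Fourier transform of $\chi$ is supported in $[-\theta_0,\theta_0]$, where $\theta_0=4KD/L=O(\lambda^{-1/3})$.

Define
$$\Psi=\chi(M)\,p(m_1,\dots,m_D),\qquad m_l=1-\frac ML+\frac{S_l}L.$$
For $M\le L$, this evaluates $p$ on the labels padded with ones. For $M>L$, we have $|p|\le2^{O(D)}(M/L)^D$, so $|\Psi|\le\delta$ by the choice of $K$.

Thus $-\delta\le\Psi\le1$ always, and $\Psi\le\delta$ unless every photon is collective. Corollary 4.4 gives
$$\mathbb E\Psi\le(Q+\varepsilon)^k+\delta.\tag{5}$$

Now suppose $Q\ge\varepsilon$, and let $\alpha$ be optimal for $\omega'$. By Lemma 4.1, $Q\alpha\alpha^\dagger\preceq2LA$. So in the state $|\alpha\rangle^{\otimes k}$, the expectation of $\sum_i1/x_i$ is $k\alpha^\dagger A^+\alpha\le2kL/\varepsilon$.

Let $G$ project onto the event $\sum_i1/x_i\le R-L$. By Markov's inequality, $\|(I-G)|\alpha\rangle^{\otimes k}\|^2\le Q^k/4$. The triangle inequality then gives
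$$Q^{k/2}=\big\|(\omega'^{\otimes k})^{1/2}|\alpha\rangle^{\otimes k}\big\|\le\sqrt{\operatorname{tr}(G\omega'^{\otimes k})}+\tfrac12Q^{k/2}.$$
So the event has probability at least $Q^k/4$ under $\omega'^{\otimes k}$. On this event $M\le\vartheta R\le L/2$, and so $\Psi\ge1/4$. Therefore
$$\mathbb E\Psi\ge Q^k/16-\delta\qquad\text{whenever }Q\ge\varepsilon.\tag{6}$$

By (5) and (6), if $E=\mathbb E\Psi\pm\delta$, then $\max(E,0)^{1/k}\in[Q-\varepsilon,Q+2\varepsilon]$. This is our output.

*Step 3: estimating $\mathbb E\Psi$.* Expand $\Psi$ as a combination of terms
$$f_j(M)\prod_i\frac{S_{l_i}}L,\qquad f_j(x)=\chi(x)(x/L)^j .$$
In each term, $j$ plus the number of factors in the product is at most $D$. The coefficients have absolute sum $2^{O(D)}$.

Since $S_l\le M\vartheta^l$, each term is at most $\vartheta^{\sum_il_i}$. So, at a cost of $o(1)$, we keep only the terms with $\sum_il_i\le\ell_0$, for some $\ell_0=O(D/\log\lambda)$.

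Each $f_j$ has $\int|f_j|=O(L)$ and Fourier support in $[-\theta_0,\theta_0]$. Put
$$\phi_j(y)=\frac1{2\pi}\int\hat f_j(\theta)\,e^{i\theta y-k\lambda(e^{i\theta}-1)}\,d\theta .$$
Then $\mathbb E\,\phi_j(x+Z)=f_j(x)$ for $Z\sim\mathrm{Poisson}(k\lambda)$, and
$$|\phi_j|\le O(L\theta_0)\,e^{k\lambda\theta_0^2/2}=e^{O(\lambda^{1/3})}.$$

In $\tilde\omega^{\otimes k}$ the total photon number is $M+Z$, with $Z$ independent of the labels. The observables $S(A^l)$ are unchanged, because $A\xi=0$. So we may replace $f_j(M)$ by $\phi_j(M+Z)$. By (1), the values $M+Z>\lambda^2$ contribute $o(1)$.

Finally, $A^l$ is a polynomial in $\tilde\Gamma$ of degree $2l$ with no constant term. So, up to $o(1)$, $\mathbb E\Psi$ is a known combination of moments of $\tilde\omega$ with $m\le\lambda^2$ and degree at most $2\ell_0$. Its coefficients have absolute sum $e^{O(\lambda^{1/3})}$.

On the $m$-photon space, $\|S(B)\|\le m\|B\|$. By (4), each of these moments therefore differs from the corresponding moment of $\hat\omega$ by at most $\lambda^{O(\ell_0)}n^{-0.4}\le n^{-0.39}$. For large $C_0$ we have $2\ell_0\le c_k\log n/\log\log n$. So Lemma 6.1, applied to $\hat\omega$, yields $\mathbb E\Psi$ to error $o(1)$. ∎

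### 6.4 The algorithm

> **Algorithm 6.4 (Estimating OPT from single copies).**
>
> **Input:** copies of an $n$-qubit state $\rho$, and $\varepsilon>0$.
>
> 1. Apply Claim 5.3 to $\rho$, and Claim 5.5 to the normalization of each resulting branch. Before normalizing any branch, estimate its trace, as a branch of $\rho$, from $\sqrt n$ copies. Drop it if the estimate is below $\varepsilon$.
> 2. Apply Claim 6.3 to the normalization of each remaining branch from Claim 5.5. Unless it rejects, multiply its answer by the estimated trace.
> 3. Output the largest value obtained, or $0$ if there is none.

*Proof of Theorem 1.3.* Whp there are $O(1)$ branches, all the claims succeed, and $O(N)$ copies are used. We abort if this budget is exceeded.

No value obtained exceeds $\mathrm{OPT}+3\varepsilon+o(1)$. If $\mathrm{OPT}\ge10\varepsilon$, some final branch has $\mathrm{COH}\ge\mathrm{OPT}-7\varepsilon-o(1)$ and spread $O(\lambda^{0.6})$. Its trace is at least $2\varepsilon$, so it is neither dropped nor rejected. If $\mathrm{OPT}<10\varepsilon$, the output is still nonnegative. In both cases the error is at most $11\varepsilon$. Rescale $\varepsilon$. ∎

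## 7 Lower bound for $t$-copy measurements

The hard instances are two states that differ in one sign. Let $|D_m\rangle$ be the uniform superposition over strings of Hamming weight $m$. For an integer $s$, put $w=s^2(t+1)^2$ and
$$|\psi_\pm\rangle=\frac{|D_w\rangle+|D_{w+s}\rangle\pm|D_{w+s(t+1)}\rangle}{\sqrt3}.$$

**Lemma 7.1.** There are absolute constants $s_0,c_1>0$ such that $\mathrm{OPT}(\psi_+)-\mathrm{OPT}(\psi_-)\ge c_1/(st^3)$ whenever $s\ge s_0$ and $n\ge4w$.

*Proof.* A symmetric pure state has a symmetric closest product state [HKW+09]. So $3\,\mathrm{OPT}(\psi_\pm)$ is the maximum, over $p\in[0,1]$ and $\theta\in[-\pi,\pi]$, of
$$\big|b_0+b_1e^{i\theta}\pm b_2e^{i(t+1)\theta}\big|^2,$$
where $b_0^2,b_1^2,b_2^2$ are the $\mathrm{Binomial}(n,p)$ probabilities of the three weights.

Taking $p=w/n$ and averaging over $\theta$ shows that $\mathrm{OPT}(\psi_-)=\Omega(w^{-1/2})$. So at the maximizer for $\psi_-$, some $b_j^2$ is $\Omega(w^{-1/2})$. All three weights lie in $[w,w+\sqrt w]$. By Stirling's formula, this forces $np=w+O(\sqrt w)$, and then every $b_j^2$ is $\Omega(w^{-1/2})$.

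At the same $p$, the plus sign attains $(b_0+b_1+b_2)^2$. This exceeds the value for the minus sign by at least
$$2b_0b_1(1-\cos\theta)+2b_0b_2\big(1+\cos((t+1)\theta)\big)=\Omega(w^{-1/2}t^{-2}).$$
Here we use the second term if $|\theta|\le1/(t+1)$, and the first term otherwise. ∎

*Proof of Theorem 1.4.* Take $s=\lfloor c_1/(3t^3\varepsilon)\rfloor$. If $s<s_0$, the theorem is trivial for large $C$. Otherwise, apply an independent uniformly random phase gate to each qubit, using the same gates on every copy. This preserves OPT. By Lemma 7.1, the algorithm distinguishes the two resulting ensembles with advantage at least $1/3$.

Pad an algorithm that uses $N$ copies to $N$ rounds of exactly $t$ copies. Change the rounds from $\psi_+$ to $\psi_-$ one at a time, and transpose the changing round. The two states to compare are then $\mathcal P_q(v_+)$ and $\mathcal P_q(v_-)$. Here $|v_\pm\rangle$ is $|\psi_\pm\rangle^{\otimes t}$ tensored with the states of the other rounds. The charge $q\in\mathbb Z^n$ counts, at each site, the ones in the other rounds minus the ones in the changing round.

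Let $h$ be the total weight in the changing round. If $n_1$ and $n_2$ of its copies have the second and third weights, then $h=tw+s(n_1+(t+1)n_2)$. Since $n_1\le t$, the value $h$ determines $n_2$. Hence $\mathcal P_h(v_+)=\mathcal P_h(v_-)$.

The ones in the other rounds occupy at most $2wtN$ sites. Suppose fewer than $s$ ones of the changing round fall on these sites. Then the negative part of $q$ has total size in $(h-s,h]$. Since $h$ is a multiple of $s$, the charge $q$ determines $h$.

Given its weight, each copy has a uniformly random support. So the remaining basis vectors have mass at most
$$\binom{2wt}s\Big(\frac{2wtN}n\Big)^s\le\Big(\frac{4w^2t^2N}n\Big)^s.$$
Applying Lemma 3.3 to both $v_+$ and $v_-$, and then Fact 3.1, we get
$$\frac13\le4N\Big(\frac{4w^2t^2N}n\Big)^{s/2}.$$
Therefore $N=\Omega_{t,\varepsilon}(n^{1-2/(s+2)})$, and $2/(s+2)=O(t^3\varepsilon)$. ∎
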